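\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\slog}{slog}

\begin{document}
\title{Reliability Certification of Recursive Lipschitz Polar Decoders from a Single Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certifying a block-error rate (BLER) $\varepsilon$ by counting errors takes about $1/\varepsilon$ frames. This paper shows that one frame can suffice for neural polar decoders. The predictors must follow the polar recursion with bounded input messages, bit-flip symmetry and known Lipschitz constants, measured in the maximum norm at check nodes. Message dimensions and node functions are otherwise arbitrary. Frozen bits are uniform, and the channel may be unknown if it is memoryless or has a known bound on its memory. The main tool is a concentration inequality: at length $N$, the score of a position of row weight $w$ fluctuates on the scale $\sqrt w$ instead of $\sqrt N$. The certificate remains valid when the same frame selects the information set and the weights from a finite library. For a stationary memoryless channel, any rate below its symmetric capacity, $\beta<1/2$ and large $N$, there are such decoders for which one frame certifies BLER $2^{-N^\beta}$ over a fixed-radius ball of memoryless channels. On symmetric channels, a fixed BLER is certified at a gap to capacity within a factor $\mathcal O(\log^4N)$ of the standard Bhattacharyya design. A trained decoder is certified at $2^{-N^\beta}$ if the product of its constants is $N^{o(1)}$ and its signed-log regression loss is $o(\log N)$. Lower bounds for score-based tests show that the exponent of the certificate is tight and that the maximum-norm condition cannot be replaced by a Lipschitz bound in each input.
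\end{abstract}

\section{Introduction}
Zhu, Xu and You~\cite{source} developed a framework for certifying trained bitwise polar decoders. It evaluates each predictor on transmitted prefixes, passes to sequential errors through a first-error identity, and bounds the resulting risks on independent frames. Its certificates need a number of frames inversely proportional to the target. Each new operating law also needs a new sample.

Polar codes attain BLER $2^{-N^\beta}$ for every $\beta<1/2$~\cite{AT}. Error counting therefore cannot establish that a learned decoder keeps the reliability for which these codes are chosen. This paper gives a certificate that reaches this level. It uses the size of the decision scores on one frame, together with Lipschitz constants that can be read from the weights.

\subsection{Conventional Polar Decoding}
Successive cancellation (SC) is analyzed through the Bhattacharyya parameters of the bit-channels~\cite{Arikan}. The same parameters describe its gap to capacity~\cite{HAU}. Density evolution gives rigorous numerical bounds~\cite{MT,TV}, but it needs the channel law and a tractable representation of the message distribution. Co\c{s}kun and Pfister~\cite{CP} used bounded differences over the $N$ channel uses to concentrate the uncertainty of a list decoder on the scale $\sqrt N$.

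\subsection{Deep Learning for Polar Decoding}
Aharoni \emph{et al.}~\cite{NPD} replace the channel embedding, check node, bit node and readout of SC by networks acting on vectors. Their decoders are trained on unknown channels, including channels with memory. Neither requirement of density evolution is met there. The predictors studied below have this recursive form, with added symmetry and norm constraints. Networks with such norm constraints are constructed in~\cite{Anil}.

\subsection{Certification and Concentration Theory}
Lucas, Owhadi and Ortiz~\cite{LOO} proposed certifying rare failures from a measured margin and McDiarmid's inequality~\cite{McD}. Related arguments connect Lipschitz margins, robustness and errors in Gaussian noise~\cite{Tsuzuku,Gilmer}. Bubeck and Sellke~\cite{BS} combine concentration with a union bound over network parameters. The present certificate uses these principles.

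Applied to the $N$ channel uses separately, McDiarmid's inequality is too weak for polar decoding. A normalized score at a position of row weight $w$ is at most $w$, while the inequality allows fluctuations of order $\sqrt N$. Every polar code of rate above $1/2$ has an information position with $w\le\sqrt N$. The new step is to arrange the channel uses into $w$ groups, each with no more influence than the bound for a single use. These groups are the disjoint check sums of Reed's majority-logic decoder~\cite{Reed}.

\subsection{Contributions}
The results concern the predictors and operating laws of Section~\ref{sec:model}.
\begin{itemize}
\item Signed scores concentrate on the scale $\sqrt w$, in any message dimension. One frame then yields a BLER bound that holds jointly over a finite library, all its combinations and all information sets.
\item On stationary memoryless channels, a signed-log regression loss $o(\log N)$ and a gain $N^{o(1)}$ imply a certified BLER $2^{-N^\beta}$ at any rate below the symmetric capacity. The loss need not tend to zero.
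\item Explicit decoders attain this BLER over a fixed-radius ball of memoryless channels, and also on stationary mixing finite-state channels. On symmetric memoryless channels, certification preserves the scaling exponent of the standard design.
\item No score-based test improves the leading exponent of the one-frame bound. If check nodes are only Lipschitz in each input, such tests need $\varepsilon^{-1+o(1)}$ frames when $w\le\sqrt N$, $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(N)$.
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:model} defines the model and Section~\ref{sec:cert} derives the certificates. Sections~\ref{sec:rates} and~\ref{sec:limits} give attainable rates and lower bounds. Section~\ref{sec:cost} discusses cost and scope, and Section~\ref{sec:end} concludes.

\subsection{Notation}
Write $(x)_+=\max\{x,0\}$ and $\bm U^{i-1}=(U_1,\ldots,U_{i-1})$. The symmetric capacity $I(W)$ is the mutual information of $W$ under a uniform input. The letter $C$ denotes constants independent of $N$.

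\section{Polar Decoding and Recursive Prediction Model}
\label{sec:model}
\subsection{System Model and Polar Construction}
Let $N=2^n$ and $\bm X=\bm U\mathbf G_N$, where $\mathbf G_N$ is the polar transform with bit reversal~\cite{Arikan}. Frozen bits are drawn uniformly and given to the receiver, and error probabilities are averaged over them. Hence $\bm U$ and $\bm X$ are uniform for every information set $\mathcal A$. A \emph{frame} is one sample of $\bm U$ and the channel output $\bm Y$. Its distribution is the \emph{operating law}.

At level $k\in\{0,\ldots,n\}$, split the channel uses into consecutive blocks of length $2^k$, indexed by $a=0,1,\ldots$. Let $\bm U_{k,a}$ be block $a$ of $\bm X$ multiplied by $\mathbf G_{2^k}$. Then $\bm U_{n,0}=\bm U$ and
\begin{equation}
\begin{aligned}
\bm U_{k,a}[2j-1]&=\bm U_{k-1,2a}[j]\oplus\bm U_{k-1,2a+1}[j],\\
\bm U_{k,a}[2j]&=\bm U_{k-1,2a+1}[j].
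\end{aligned}
\end{equation}
Fix a position $i$. Let $b_1\cdots b_n$ be the binary digits of $i-1$, most significant first, and let $i_k-1$ have digits $b_1\cdots b_k$. Put
\begin{equation}
V_{k,a}=\bm U_{k,a}[i_k],\qquad p_{k,a}=V_{k-1,2a}\oplus V_{k-1,2a+1}.
\end{equation}
At a \emph{check step}, $b_k=0$ and $V_{k,a}=p_{k,a}$. At a \emph{bit step}, $b_k=1$ and $V_{k,a}=V_{k-1,2a+1}$. The prefix $\bm U^{i-1}$ determines the first $i_k-1$ entries of every $\bm U_{k,a}$. At a bit step these include $p_{k,a}$.

Let $L_i$ be the natural log-likelihood ratio (LLR) of $U_i=0$ to $U_i=1$ given $(\bm Y,\bm U^{i-1})$, and let $\tilde L_i=(-1)^{U_i}L_i$. The Bhattacharyya parameter is $Z_i=\E\,e^{-\tilde L_i/2}$, so
\begin{equation}
\PP(\tilde L_i\le x)\le e^{x/2}Z_i.
\label{eq:markov}
\end{equation}
For a stationary channel, let $z_k$ be the same parameter for position $i_k$ at length $2^k$. If the channel $W$ is also memoryless, then~\cite{Arikan}
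\begin{equation}
\begin{cases}z_k=z_{k-1}^2,&b_k=1,\\ z_{k-1}\le z_k\le2z_{k-1},&b_k=0,\end{cases}
\label{eq:z}
\end{equation}
and, for every $0<\beta<1/2$~\cite{AT},
\begin{equation}
N^{-1}\bigl|\{i:Z_i\le2^{-N^\beta}\}\bigr|\to I(W).
\label{eq:AT}
\end{equation}

\subsection{Admissible Bitwise Predictors}
A predictor $F$ for position $i$ has a \emph{cut level} $m\in\{0,\ldots,n\}$. Its messages lie in a real normed space. A linear isometry $J$ of this space, with $J^2$ the identity, represents a bit flip.

The \emph{front end} maps the outputs of each level-$m$ block and the first $i_m-1$ entries of $\bm U_{m,a}$ to a message $M_{m,a}$ with $\|M_{m,a}\|\le\rho$. Apart from this bound, it is an arbitrary measurable function. For $k>m$,
\begin{equation}
M_{k,a}=\begin{cases}
f_k(M_{k-1,2a},M_{k-1,2a+1}),&b_k=0,\\
g_k(J^{p_{k,a}}M_{k-1,2a},M_{k-1,2a+1}),&b_k=1.
\end{cases}
\end{equation}
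The score is $F=h(M_{n,0})$. A positive score selects bit zero, a negative score selects bit one, and a fair coin breaks ties.

The predictor is \emph{admissible} if it has the symmetries
\begin{equation}
\begin{gathered}
f_k(Jx,y)=f_k(x,Jy)=Jf_k(x,y),\\
g_k(Jx,Jy)=Jg_k(x,y),\qquad h(Jx)=-h(x),
\end{gathered}
\label{eq:sym}
\end{equation}
and known positive constants $\lambda_k$ satisfy
\begin{align}
\|f_k(x,y)-f_k(x',y')\|&\le\lambda_k\max\{d_x,d_y\},\label{eq:max}\\
\|g_k(x,y)-g_k(x',y')\|&\le\lambda_k(d_x+d_y),\label{eq:sum}\\
|h(x)-h(x')|&\le\lambda_{n+1}d_x,\label{eq:read}
\end{align}
where $d_x=\|x-x'\|$ and $d_y=\|y-y'\|$. Its \emph{gain} and \emph{weight} are
\begin{equation}
\Lambda=\rho\prod_{k=m+1}^{n+1}\lambda_k,\qquad w=2^{b_{m+1}+\cdots+b_n}.
\end{equation}
For $m=0$, the weight $w$ is the Hamming weight of row $i$ of $\mathbf G_N$.

The usual scalar rules satisfy these conditions with $Jx=-x$ and $\lambda_k=1$. The bit node is $x+y$. The min-sum check node $\sgn(xy)\min\{|x|,|y|\}$ is continuous, with linear pieces $\pm x$ and $\pm y$. For the exact SC check node, with $u=|\tanh(x/2)|$ and $v=|\tanh(y/2)|$,
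\begin{equation}
|\partial_xf|+|\partial_yf|=\frac{u+v}{1+uv}\le1.
\end{equation}

Let $S_F=(-1)^{U_i}F$ be the signed score under the transmitted prefix. A \emph{reference error} is a wrong decision under this prefix, and it implies $S_F\le0$. The first sequential error is a reference error~\cite{Arikan,source}. A decoder that uses $F_i$ at each $i\in\mathcal A$ therefore satisfies
\begin{equation}
P_{\rm BLER}\le\sum_{i\in\mathcal A}\PP(S_{F_i}\le0).
\label{eq:first}
\end{equation}

\subsection{Operating Laws}
An operating law is \emph{memoryless} if the pairs $(X_j,Y_j)$ are independent. They need not be identically distributed, and the channel need not be symmetric.

The law is \emph{$\ell$-local} if the following holds whenever $\ell\le2^m\le N$. There are independent variables $\omega_{-1},\omega_0,\ldots$ and maps $\chi_a$ such that the joint law of the level-$m$ blocks of $(\bm X,\bm Y)$ is at most twice the joint law of
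\begin{equation}
\bigl(\chi_a(\omega_{a-1},\omega_a)\bigr)_a.
\label{eq:local}
\end{equation}
This holds if $Y_j$ depends only on the inputs and on independent noise variables at times $j-\ell,\ldots,j$. One takes for $\omega_a$ the inputs and noise of block $a$. Appendix~\ref{app:fsc} shows that mixing finite-state channels are $\mathcal O(\log N)$-local. The certifier needs to know only that the law is memoryless, or a valid value of $\ell$.

\section{Concentration and Sequential Reliability}
\label{sec:cert}
\subsection{Concentration at the Scale of the Row Weight}
Fix an admissible predictor and let $T=2^{n-m}$. For a set $\mathcal D\subseteq\{0,\ldots,T-1\}$ of blocks, define $\nu(\mathcal D)$ as follows. Start from the indicator vector of $\mathcal D$. For $k=m+1,\ldots,n$, replace each pair of entries $2a,2a+1$ by their maximum if $b_k=0$ and by their sum if $b_k=1$. The final number is $\nu(\mathcal D)$.

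Write $a=\sum_{k>m}a_k2^{k-m-1}$ with binary digits $a_k$. The \emph{label} of block $a$ is the list of those $a_k$ for which $b_k=1$. There are exactly $w$ labels.

\begin{lemma}[Sensitivity of a signed score]
\label{lem:sens}
There is a fixed map $\Psi$ with $S_F=\Psi(\xi_0,\ldots,\xi_{T-1})$, where $\|\xi_a\|\le\rho$ and $\xi_a$ depends only on block $a$ of $(\bm X,\bm Y)$. If two argument vectors have entries of norm at most $\rho$ and differ only on $\mathcal D$, then
\begin{equation}
|\Psi(\bm\xi)-\Psi(\bm\xi')|\le2\Lambda\,\nu(\mathcal D).
\label{eq:sens}
\end{equation}
Moreover, $\nu(\mathcal D)$ is at most the number of labels that occur in $\mathcal D$, and $|F|\le\Lambda w$.
\end{lemma}
\begin{proof}
Put $\tilde M_{k,a}=J^{V_{k,a}}M_{k,a}$. By~\eqref{eq:sym}, $\tilde M_{k,a}$ equals $f_k(\tilde M_{k-1,2a},\tilde M_{k-1,2a+1})$ at a check step and $g_k(\tilde M_{k-1,2a},\tilde M_{k-1,2a+1})$ at a bit step. Also $S_F=h(\tilde M_{n,0})$. No transmitted bit appears in this recursion, so it defines $\Psi$ with $\xi_a=\tilde M_{m,a}$.

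The two argument vectors differ by at most $2\rho$ on $\mathcal D$. Propagating this bound through \eqref{eq:max}--\eqref{eq:read} gives~\eqref{eq:sens}.

Suppose that all blocks of $\mathcal D$ have the same label. The two inputs of a node at bit step $k$ descend from blocks with $a_k=0$ and $a_k=1$, respectively. At most one of them is therefore nonzero in the computation of $\nu(\mathcal D)$. By induction, $\nu(\mathcal D)\le1$. The general bound follows because $\nu$ is subadditive.

Finally, the output of a node is mapped to its image under $J$ when $J$ is applied to one input of a check node or to both inputs of a bit node. Hence some $\bm\xi'$ with entries of norm at most $\rho$ has $\Psi(\bm\xi')=-\Psi(\bm\xi)$. Then~\eqref{eq:sens} gives $2|F|\le2\Lambda w$.
\end{proof}

\begin{theorem}[Score concentration]
\label{thm:conc}
Let $F$ be admissible. Put $s_F=\Lambda\sqrt w$ for a memoryless law, and $s_F=\Lambda\sqrt{12w}$ for an $\ell$-local law with $2^m\ge\ell$. There is a number $\mu_F$ such that, for $t\ge0$ and either sign,
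\begin{equation}
\PP\bigl(\pm(S_F-\mu_F)\ge ts_F\bigr)\le2e^{-t^2/2}.
\label{eq:conc}
\end{equation}
For a memoryless law, $\mu_F=\E S_F$.
\end{theorem}
\begin{proof}
McDiarmid's inequality~\cite{McD} concerns a function of independent variables that changes by at most $c_g$ when variable $g$ is changed. It bounds each one-sided deviation of size $x$ from the mean by $\exp(-2x^2/\sum_gc_g^2)$.

For a memoryless law, regard all blocks with a given label as one variable. These $w$ variables are independent, and Lemma~\ref{lem:sens} gives $c_g\le2\Lambda$. This proves~\eqref{eq:conc}.

For an $\ell$-local law, first work under the law of~\eqref{eq:local}, and let $\mu_F$ be the mean under that law. Regard all $\omega_a$ with label $g$ as one variable. Changing it affects only blocks $a$ and $a+1$ for which $a$ has label $g$. Adding one to $a$ flips its trailing ones and the next zero. It therefore flips the $j$ lowest digits of the label for some $0\le j\le\tau(g)+1$, where $\tau(g)$ counts the trailing ones of $g$. At most $\tau(g)+2$ labels are affected, so $c_g\le2\Lambda(\tau(g)+2)$.

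At most a fraction $2^{-j}$ of the labels has $\tau(g)\ge j$. The averages of $\tau$ and $\tau^2$ are thus at most $1$ and $3$, and $\sum_g(\tau(g)+2)^2\le11w$. The remaining variable $\omega_{-1}$ affects one block. Hence $\sum c_g^2\le4\Lambda^2\cdot12w$. Returning to the operating law costs a factor of two.
\end{proof}

There is a Euclidean variant for antipodal signaling in white Gaussian noise of variance $\sigma^2$. Take $m=0$ and a $\lambda_0$-Lipschitz embedding $\Phi$ with $\Phi(-y)=J\Phi(y)$, not necessarily bounded. Keep \eqref{eq:sym} and~\eqref{eq:read}, and let $f_k$ and $g_k$ have Euclidean Lipschitz constants $\lambda_k$ and $\sqrt2\lambda_k$. Then $S_F$ is a Lipschitz function of the independent Gaussian variables $(-1)^{X_j}Y_j$. Gaussian concentration gives~\eqref{eq:conc} with $s_F=\sigma\sqrt w\prod_{k=0}^{n+1}\lambda_k$.

\subsection{A Certificate from One Frame}
A \emph{library} $\mathcal G$ is a finite set of admissible predictors, each attached to a position. The library and its constants are fixed before the frame is drawn. For a failure probability $\alpha\in(0,1)$, define
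\begin{equation}
\gamma_F=S_F/s_F,\qquad t_0=\sqrt{2\ln(2|\mathcal G|/\alpha)},
\end{equation}
where $S_F$ is evaluated on the observed frame.

\begin{theorem}[One-frame certificate]
\label{thm:cert}
Let the law be memoryless, or $\ell$-local with $2^m\ge\ell$ throughout $\mathcal G$. With probability at least $1-\alpha$ over one frame, every information set $\mathcal A$ and every choice of predictors $F_i\in\mathcal G$ satisfy
\begin{equation}
P_{\rm BLER}\le\sum_{i\in\mathcal A}2\exp\!\bigl(-\tfrac12(\gamma_{F_i}-t_0)_+^2\bigr).
\label{eq:cert}
\end{equation}
\end{theorem}
\begin{proof}
By the upper tail in~\eqref{eq:conc} and a union bound, with probability at least $1-\alpha$,
\begin{equation}
\mu_F/s_F\ge\gamma_F-t_0\quad\text{for all }F\in\mathcal G.
\label{eq:event}
\end{equation}
On a fresh frame, the lower tail gives $\PP(S_F\le0)\le2\exp(-\frac12(\mu_F/s_F)_+^2)$. Substitution into~\eqref{eq:first} proves the claim.
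\end{proof}

The event~\eqref{eq:event} does not depend on the selected decoder. If weights are stored in $P$ bits, the library may contain all admissible weight settings, with $|\mathcal G|\le N2^P$. The same frame can then serve for training, code construction and certification.

Mean-squared update budgets, as considered in~\cite{source}, are also covered. Under a memoryless law, let $F'$ be any admissible predictor for the same position with $\E(F'-F)^2\le B^2$. Then $\mu_{F'}\ge\mu_F-B$. On~\eqref{eq:event}, its reference error probability is at most
\begin{equation}
2\exp\!\bigl(-(S_F-t_0s_F-B)_+^2/(2s_{F'}^2)\bigr).
\end{equation}
Thus $B$ may be a fixed fraction of the observed score.

\subsection{From Regression Loss to Reliability}
Let $\slog(x)=\sgn(x)\ln(1+|x|)$. The regression term used to train the graph predictors in~\cite{source}, taken here with the exact SC teacher, is
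\begin{equation}
\mathcal L(F)=\E\operatorname{Huber}\bigl(\slog F-\slog L_i\bigr).
\end{equation}
The only property needed is $\operatorname{Huber}(e)\ge|e|-1/2$.

\begin{proposition}[Loss conversion]
\label{prop:loss}
Let $F$ satisfy~\eqref{eq:conc}. Suppose that $0<Z_i\le1/16$ and $x=e^{-4\mathcal L(F)-2}\ln(1/Z_i)\ge2$. Then $\mu_F\ge x/2-2s_F$.
\end{proposition}
\begin{proof}
By~\eqref{eq:markov}, $\tilde L_i>\ln(1/Z_i)$ with probability at least $1-\sqrt{Z_i}\ge3/4$. Since $\slog$ is odd, Markov's inequality gives $|\slog S_F-\slog\tilde L_i|\le4\mathcal L(F)+2$ with probability at least $3/4$. When both events occur, $\slog S_F\ge\ln x$, so $S_F\ge x-1\ge x/2$. Thus $\PP(S_F\ge x/2)\ge1/2$. However, $\PP(S_F\ge\mu_F+2s_F)\le2e^{-2}<1/2$.
\end{proof}

\begin{corollary}[Certification of trained decoders]
\label{cor:trained}
Fix a stationary memoryless channel $W$, a rate $R<I(W)$ and $0<\beta<1/2$. Let $\ln(|\mathcal G|/\alpha)\le N^\beta$. Suppose that $\mathcal G$ contains one predictor for each position such that their largest gain is at most $N^{o(1)}$ and their average loss is $o(n)$. For large $N$, with probability at least $1-\alpha$, the bound~\eqref{eq:cert} is at most $2^{-N^\beta}$ for some $\mathcal A$ with $|\mathcal A|\ge RN$.
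\end{corollary}
\begin{proof}
Choose $\zeta>0$ with $1/4-3\zeta>\beta/2$. All but $o(N)$ positions have $w\le N^{1/2+\zeta}$, by the law of large numbers, and $e^{4\mathcal L+2}\le N^\zeta$, by Markov's inequality. By~\eqref{eq:AT}, at least $RN$ of these positions also have $\ln(1/Z_i)\ge N^{1/2-\zeta}$. Their $Z_i$ are positive because their losses are finite. For them, $s_F\le N^{1/4+\zeta}$, and Proposition~\ref{prop:loss} gives
\begin{equation}
\mu_F/s_F\ge\tfrac12N^{1/4-3\zeta}-2.
\end{equation}
By the lower tail in~\eqref{eq:conc}, all observed margins satisfy $\gamma_F\ge\mu_F/s_F-t_0$ with probability at least $1-\alpha$. Since $t_0=\mathcal O(N^{\beta/2})$, the claim follows.
\end{proof}

A trained score may therefore miss the teacher by any constant factor. On a channel with bounded LLRs, exact SC meets the hypotheses with $m=0$, constant gain and zero loss.

\subsection{Reliability Under Changes of the Operating Law}
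For a predictor with cut level $m$, define
\begin{equation}
\theta=1+\sum_{k>m:\,b_k=0}2^{-(b_{m+1}+\cdots+b_k)}.
\end{equation}
For fixed $m$, its average over all positions is at most $1+\frac12\sum_{j\ge0}(3/4)^j=3$.

\begin{lemma}[Independent block changes]
\label{lem:random}
If blocks belong to $\mathcal D$ independently, each with probability at most $\delta\in(0,1)$, then $\E\nu(\mathcal D)\le w\theta/\log_2(1/\delta)$.
\end{lemma}
\begin{proof}
The argument parallels~\eqref{eq:z}. Let $\psi_k$ be the largest value of $\log_2\E\,\delta^{-v}$ over the level-$k$ entries $v$ in the computation of $\nu$. Then $\psi_m\le1$. At a check step, $\delta^{-\max\{v,v'\}}\le\delta^{-v}+\delta^{-v'}$ gives $\psi_k\le\psi_{k-1}+1$. At a bit step, independence gives $\psi_k\le2\psi_{k-1}$. Hence $\psi_n\le w\theta$, and Jensen's inequality completes the proof.
\end{proof}

Two memoryless laws are \emph{within $\eta$} if, for every $j$, their laws of $(X_j,Y_j)$ have total variation distance at most $\eta$.

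\begin{proposition}[A certificate for a ball of channels]
\label{prop:ball}
Let the frame come from a memoryless law. On the event~\eqref{eq:event}, for every $\eta>0$, the bound~\eqref{eq:cert} holds for all memoryless laws within $\eta$ of it, provided that each selected predictor has $2^m\eta<1$ and its margin is replaced by
\begin{equation}
\gamma_F-\frac{2\theta\sqrt w}{\log_2(2^{-m}/\eta)}.
\label{eq:penalty}
\end{equation}
\end{proposition}
\begin{proof}
Couple the two laws independently at each channel use. Blocks then differ independently, with probability at most $2^m\eta$. By \eqref{eq:sens} and Lemma~\ref{lem:random}, the two means of $S_F$ differ by at most $2\Lambda w\theta/\log_2(2^{-m}/\eta)$. Divide by $s_F$ and apply~\eqref{eq:conc} under the second law.
\end{proof}

\section{Rates Attainable with One Frame}
\label{sec:rates}
\subsection{Memoryless Channels}
A \emph{sign predictor} with cut level $m$ has a front end that outputs the sign of the exact level-$m$ LLR, with zero mapped to $+1$. Its later nodes use min-sum and addition, and $h(x)=x$. It is admissible with $\Lambda=1$. Taking hard decisions at well-polarized nodes is an idea from simplified and pruned SC decoding~\cite{AYK,WD}.

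Here $\xi_a=1$ when the front-end decision is right and $\xi_a=-1$ otherwise, and $\Psi(1,\ldots,1)=w$. By~\eqref{eq:markov}, each decision is wrong with probability at most $z_m$.

The benchmark gap to capacity is that of the Bhattacharyya design~\cite{HAU}:
\begin{equation}
\Delta_N(\varepsilon)=I(W)-\max\Bigl\{\tfrac{|\mathcal A|}N:\sum_{i\in\mathcal A}Z_i\le\varepsilon\Bigr\}.
\end{equation}

\begin{theorem}[Capacity, error exponent and scaling]
\label{thm:rates}
Fix a stationary memoryless channel $W$ with $0<I(W)<1$. Fix $\alpha,\varepsilon\in(0,1)$, $0<R<I(W)$ and $0<\beta<1/2$. Let $\mathcal G$ consist of the $N(n+1)$ sign predictors. There is a constant $\eta>0$ such that the following hold with probability $1-o(1)$ over one frame.
\begin{enumerate}
\item[(a)] Every position with $Z_i\le N^{-2}$ has a predictor with $\gamma_F\ge\sqrt{\log_2(1/Z_i)/(4n)}$.
\item[(b)] Proposition~\ref{prop:ball} certifies BLER at most $2^{-N^\beta}$ at rate at least $R$, jointly for all memoryless laws within $\eta$ of $W$.
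\item[(c)] If $W$ is symmetric, \eqref{eq:cert} certifies BLER at most $\varepsilon$ at rate at least $I(W)-Cn^4\Delta_N(\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof uses only that $t_0=\mathcal O(\sqrt n)$ and that each front-end decision is wrong with probability at most $2z_m$.

(a) There are $N$ distinct front-end decisions at each level. With probability at least $1-2(n+1)/N$, all decisions with $z_m\le N^{-2}$ are right. Assume this event, and take $N$ so large that $z_0>N^{-2}$.

Given $i$ with $Z_i\le N^{-2}$, let $m$ be the first level with $z_m\le N^{-2}$. Its sign predictor has $S_F=w$, so $\gamma_F=\sqrt w$. By~\eqref{eq:z}, $z_m\ge z_{m-1}^2>N^{-4}$ and $Z_i\ge z_m^w$. Hence $w\ge\log_2(1/Z_i)/(4n)$.

(b) Put $d=(I(W)-R)/3$, $\Theta=3/d$ and $\delta=2^{-16\Theta}$. Fix $\beta'\in(\beta,1/2)$. By~\eqref{eq:AT}, there is a constant $m$ such that at least a fraction $I(W)-d$ of the positions has $2z_m\le\delta$. At most a fraction $d$ has $\theta>\Theta$, and a fraction $o(1)$ has $w<N^{\beta'}$. For large $N$, removing these leaves at least $RN$ positions.

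At each of them, apply \eqref{eq:sens} and Lemma~\ref{lem:random} to the set of wrong front-end decisions. This gives
\begin{equation}
\mu_F\ge w-\frac{2w\Theta}{16\Theta}=\frac78w.
\end{equation}
By~\eqref{eq:conc}, all these positions have $\gamma_F\ge\frac34\sqrt w$, except with probability $2N\exp(-N^{\beta'}/128)$. Take $\eta=2^{-m}\delta$. The margin~\eqref{eq:penalty} is then at least $\frac58\sqrt w$, so the certificate is at most $2N\exp(-N^{\beta'}/8)\le2^{-N^\beta}$ for large $N$.

(c) Select every position that has a predictor with $\gamma_F\ge t_0+\sqrt{2\ln(2N/\varepsilon)}$. The bound~\eqref{eq:cert} is then at most $\varepsilon$. The threshold is $\mathcal O(\sqrt n)$, so by~(a) the selection contains all positions with $Z_i\le2^{-Cn^2}$. Appendix~\ref{app:gap} shows that, for large $N$ and all $r\ge1$,
\begin{equation}
N^{-1}\bigl|\{i:Z_i\le2^{-r}\}\bigr|\ge I(W)-Cr^2\Delta_N(\varepsilon).
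\label{eq:gap}
\end{equation}
Taking $r$ of order $n^2$ proves the claim.
\end{proof}

No decision on $U_i$ based on $(\bm Y,\bm U^{i-1})$ has error probability below $Z_i^2/4$. Part~(a) therefore certifies the best possible exponent to within a factor $\mathcal O(n)$ at every position with $Z_i\le2^{-Cn^2}$. The selection in part~(c) uses only observed margins.

\subsection{Unknown Channels and Channels with Memory}
\begin{proposition}[Selection without channel knowledge]
\label{prop:unknown}
For each finite output alphabet $\mathcal Y$, there is a library of size polynomial in $N$ with which Theorem~\ref{thm:rates} holds for every $W$ on $\mathcal Y$ that has positive transition probabilities and $I(W)>0$.
\end{proposition}
\begin{proof}
Include the sign predictors obtained by running the SC recursion on every table of channel LLRs with entries in $N^{-1}\mathbb Z\cap[-N,N]$. There are $(2N^2+1)^{|\mathcal Y|}$ tables, so $t_0=\mathcal O(\sqrt n)$. For large $N$, one table is within $1/N$ of the true LLRs. Each SC node is $1$-Lipschitz in each input, so its level-$m$ values are within one of the exact LLRs. By~\eqref{eq:markov}, its decisions are wrong with probability at most $e^{1/2}z_m\le2z_m$.
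\end{proof}

A \emph{mixing finite-state channel} has finite state and output alphabets and a transition law $P(y_j,s_j\mid x_j,s_{j-1})$. Under independent uniform inputs, its state chain is stationary, irreducible and aperiodic. Let $I(W)$ denote its information rate under these inputs. \c{S}a\c{s}o\u{g}lu and Tal~\cite{ST} proved~\eqref{eq:AT} for such channels.

\begin{proposition}[Channels with memory]
Fix a mixing finite-state channel $W$, $\alpha\in(0,1)$, $R<I(W)$ and $0<\beta<1/2$. Use the sign predictors with $m=\lceil3\log_2n\rceil$. With probability $1-o(1)$, one frame certifies BLER at most $2^{-N^\beta}$ at rate at least $R$.
\end{proposition}
\begin{proof}
By Appendix~\ref{app:fsc}, the law is $\ell$-local with $\ell=\mathcal O(n)\le2^m$. Apply~\eqref{eq:AT} at length $2^m$ with exponent $0.4$. A fraction $I(W)-o(1)$ of the positions has $z_m\le2^{-n^{1.2}}\le N^{-2}$. By stationarity and a union bound, all their front-end decisions are right with probability at least $1-1/N$. Their margins are then $\sqrt{w/12}$. For any $\beta'\in(\beta,1/2)$, all but $o(N)$ positions have $w\ge N^{\beta'}$. Substitution into~\eqref{eq:cert} proves the claim.
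\end{proof}

\section{Limits of Score-Based Certification}
\label{sec:limits}
Consider a binary symmetric channel with outputs $\pm1$, or antipodal signaling in white Gaussian noise. Fix a position of row weight $w$. Let $\mathcal C_{\max}$ contain its admissible predictors with $m=0$ and $\rho=\lambda_k=1$. Let $\mathcal C_{\rm sum}$ be the larger class in which check nodes need only satisfy the inequality in~\eqref{eq:sum}.

A \emph{score-based test} observes $M$ independent frames and the scores of the predictor on them. It is \emph{valid} for a class if it accepts with probability at most $1/4$ for each member whose reference error probability exceeds $\varepsilon$.

\begin{proposition}[Lower bound]
\label{prop:lower}
Let $F\in\mathcal C_{\max}$ satisfy $\PP(|F|>B)\le1/(8M)$. Suppose that a test valid for one of the two classes accepts $F$ with probability at least $3/4$. Then
\begin{equation}
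\varepsilon\ge\tfrac12\PP\Bigl(\Sigma_q\ge B+\sqrt{2q\ln(8M)}\Bigr),
\label{eq:lower}
\end{equation}
where $\Sigma_q$ is a sum of $q$ independent fair signs. Here $q=w$ for $\mathcal C_{\max}$ and $q=N$ for $\mathcal C_{\rm sum}$.
\end{proposition}
\begin{proof}
Append a real counter $c$ to each message. Use the norm $\max\{\|x\|,|c|\}$, and let $J$ fix $c$. The front end sets $c=\sgn Y_j$. Bit nodes add their two counters. Check nodes keep the first counter in the case of $\mathcal C_{\max}$, and add both in the case of $\mathcal C_{\rm sum}$. The final counter is distributed as $\Sigma_q$.

Put $c_*=B+\sqrt{2q\ln(8M)}$. Define $F'$ by clipping $h(x)$ to the interval $[-(c_*-c)_+,(c_*-c)_+]$. This readout changes sign under $J$. It is the median of three $1$-Lipschitz functions and is therefore $1$-Lipschitz. Hence $F'$ belongs to the class in question.

If $|F|\le B$ and $c\le c_*-B$, then $F'=F$. By Hoeffding's inequality, the second condition fails with probability at most $1/(8M)$. The two predictors thus agree on all $M$ frames with probability at least $3/4$. The test accepts $F'$ with probability at least $1/2$, so validity bounds the reference error probability of $F'$ by $\varepsilon$. When $c\ge c_*$, the score $F'$ is zero and its decision is wrong with probability $1/2$.
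\end{proof}

The classical moderate-deviation estimate is $\PP(\Sigma_q\ge x\sqrt q)=e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x=o(\sqrt q)$. It gives two consequences.

For $\mathcal C_{\max}$, take $M=1$ and $B=\gamma\sqrt w$, with $\gamma\to\infty$ and $\gamma=o(\sqrt w)$. Then $\varepsilon\ge e^{-(1+o(1))\gamma^2/2}$. The coefficient $1/2$ in~\eqref{eq:cert} is therefore best possible in this range.

For $\mathcal C_{\rm sum}$, Lemma~\ref{lem:sens} permits $B=w$. If $w\le\sqrt N$, the threshold in~\eqref{eq:lower} is at most $(1+\sqrt{2\ln(8M)})\sqrt N$. When $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(N)$, this forces $M\ge\varepsilon^{-1+o(1)}$, however large the observed margins are. At such positions, condition~\eqref{eq:max} is what removes the cost of error counting.

\section{Implementation Cost}
\label{sec:cost}
For a decoder that shares its nodes across positions, one transmitted-prefix SC pass gives all scores with $N\log_2N$ node evaluations. Given the exact SC messages, all sign predictors take $\mathcal O(N\log^2N)$ further operations. The search in Proposition~\ref{prop:unknown} takes polynomially many operations for a fixed alphabet.

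With the maximum norm and $1$-Lipschitz activations, a valid constant in~\eqref{eq:max} is the product over layers of the largest absolute row sums. Symmetry can be imposed without increasing any constant. For example, a check node may be replaced by $\frac14\sum_{u,v\in\{0,1\}}J^{u+v}f(J^ux,J^vy)$.

The benefit appears at large lengths. Since $\gamma_F\le\sqrt w$, the certificate is vacuous unless $w>t_0^2$ at every information position. In particular, it says nothing about the short codes tested in~\cite{source}. Iterative predictors that use later frozen bits are outside the model, as is fading that stays constant over a frame. Corollary~\ref{cor:trained} assumes a loss and a gain and does not prove that a particular optimizer reaches them.

\section{Conclusion}
\label{sec:end}
For admissible recursive predictors on memoryless or local laws, the signed score concentrates on the scale of the square root of its weight. One frame then gives a BLER certificate that needs no further channel model and permits selection on the same frame. On stationary memoryless channels, the certificate reaches the symmetric capacity and the square-root error exponent of polar codes. On symmetric ones it also preserves their scaling exponent. Whether predictors that exploit later frozen bits admit a comparable certificate is left open.

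\appendices
\section{Locality of Finite-State Channels}
\label{app:fsc}
Let $\Pi$ be the state transition matrix under uniform inputs, with stationary law $\pi$. Geometric convergence gives an $\ell=\mathcal O(\log N)$ such that
\begin{equation}
\Pi^k(s,s')\le\bigl(1+\tfrac1{2N}\bigr)\pi(s')
\end{equation}
for all $s,s'$ and $k\ge\ell$. Let $2^m\ge\ell$. The joint law of the states at the block boundaries is then at most $(1+\frac1{2N})^N\le2$ times a product law.

Given these states, the blocks are independent, and the law of each block depends only on its two boundary states. A block can thus be generated from those two states and an independent uniform variable. Let $\omega_a$ consist of the final state and the uniform variable of block $a$, and let $\omega_{-1}$ be the initial state. Replacing the law of the boundary states by the product law gives~\eqref{eq:local}.

\section{Comparison of Gaps to Capacity}
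\label{app:gap}
This appendix proves~\eqref{eq:gap} by the test-function method of~\cite{HAU}. Draw the position uniformly, and let $H_k$ be the conditional entropy of its level-$k$ bit-channel. For symmetric $W$, the following facts are collected in~\cite[Sec.~I]{HAU}: $H_k$ is a martingale, $|H_{k+1}-H_k|\le H_k(1-H_k)$, and $z_k^2/2\le H_k\le z_k$. With $A_k=\E[H_k(1-H_k)]$,
\begin{equation}
A_{k+1}=A_k-\E(H_{k+1}-H_k)^2\ge\tfrac34A_k.
\label{eq:A}
\end{equation}

Let $\phi(z)=(\log_2(1/z))^{-2}$ for $0<z\le2^{-12}$ and $\phi(z)=0$ otherwise. Put $B_k=\E\phi(z_k)$. If $z_k\le2^{-12}$, then~\eqref{eq:z} bounds the conditional mean of $\phi(z_{k+1})$ by
\begin{equation}
\tfrac12\bigl(\tfrac14+(\tfrac{12}{11})^2\bigr)\phi(z_k)\le0.73\,\phi(z_k).
\end{equation}
If $z_k>2^{-12}$, then $\phi(z_{k+1})$ vanishes unless $z_k\le2^{-6}$. In that range $H_k(1-H_k)$ is bounded below by a positive constant. Hence $B_{k+1}\le0.73B_k+CA_k$. Dividing by~\eqref{eq:A} shows that $B_k/A_k$ is bounded.

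Since $I(W)=\E(1-H_n)$, splitting at $z_n=2^{-12}$ gives
\begin{equation}
\begin{aligned}
I(W)-\PP(z_n\le2^{-r})&\le\E\bigl[1-H_n;\,z_n>2^{-r}\bigr]\\
&\le r^2B_n+2^{25}A_n\le Cr^2A_n.
\end{aligned}
\label{eq:tail}
\end{equation}

Finally, let $\sum_{i\in\mathcal A}Z_i\le\varepsilon$, and write $h_i$ for the conditional entropy at position $i$. Then
\begin{equation}
\begin{aligned}
NI(W)-|\mathcal A|&=\sum_{i\notin\mathcal A}(1-h_i)-\sum_{i\in\mathcal A}h_i\\
&\ge NA_n-2\sum_{i\in\mathcal A}h_i\ge NA_n-2\varepsilon.
\end{aligned}
\end{equation}
By~\eqref{eq:A}, $NA_n\to\infty$. Thus $\Delta_N(\varepsilon)\ge A_n/2$ for large $N$. Together with~\eqref{eq:tail}, this proves~\eqref{eq:gap}.

\end{document}
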